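# How Many Deformed Subspaces Can Be Separated? Sharp Exponents for Finite Orthogonal Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional subspace clustering models each cluster as a linear subspace together with all of its deformations. Its analysis needs large principal angles between clusters, and adding deformations shrinks these angles. We determine how much separation survives when the deformations form a finite group of orthogonal maps of $\mathbb R^T$. For $L\ge2$ subspaces of dimension $s$, put $K=T/s$ and $\Psi=\min\{K^{-1/(L-1)},\ \log L/\log 2K\}$. For every fixed small $\delta>0$, every such group admits $L$ subspaces whose deformed principal angles have cosines $O(\Psi^{1/2-\delta})$, however large the group is. For signed permutations, every choice of subspaces leaves some cosine $\Omega(\Psi^{1/2+\delta})$. Consequently, at any fixed acute angle, the number of clusters that fit under the worst group is polynomial in $K$. The case of two lines gives the optimal exponent for the diameter of a finite quotient of a sphere, improving Green's logarithmic bound. The construction uses the classification of finite simple groups.

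## 1. Introduction

Signals from one source often agree only after a shift, a reordering or some other deformation. Bahadori et al. (2015) built this observation into *Functional Subspace Clustering* (FSC), in which a cluster consists of all deformations of the elements of a linear subspace. They derive the self-expressive property of this model for finite groups of linear maps, with permutation groups as the main example.

Their guarantee is stated in terms of the principal angle $\theta$ between deformed subspaces and a covering radius $r$. It has content only when $\cos\theta\,(1+\sqrt2\,r)<1$. They warn that flexible deformations reduce $\theta$, and they recommend polynomially many deformations for consistent variable selection. This leaves a basic question about the scope of any such guarantee. Given a group of deformations, how many clusters with large angles can exist at all?

Counting answers the question for small groups. Under a group $G$ of orthogonal maps, $L$ random $s$-dimensional subspaces of $\mathbb R^T$ have cosines $O(\sqrt{(s+\log L+\log|G|)/T})$. When $s$ and $\log |G|$ are small compared with $T$, exponentially many clusters therefore fit. This estimate is already useless for the group of all permutations, and the order of a finite orthogonal group is not bounded by any function of $T$.

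In this paper, we determine the best separation that can be guaranteed over all finite orthogonal groups. The answer holds for all $T$, $s$ and $L$, up to an arbitrarily small change in the exponent. For fixed $L$, the optimal worst-case cosine is
$$(T/s)^{-\frac1{2(L-1)}+o(1)}\qquad\text{as }T/s\to\infty .$$
Thus two clusters can always be made about as orthogonal as undeformed random subspaces, but a third cluster halves the exponent. Section 3 gives the construction for arbitrary groups. Section 4 shows that signed permutations prevent any improvement in the exponent. Complete proofs are in the appendices.

## 2. Related Work

**Subspace clustering** Conditions on principal angles underlie the analyses of sparse and greedy subspace clustering (Soltanolkotabi & Candès, 2012; Dyer et al., 2013). Bahadori et al. (2015) extended the angle to deformed subspaces. We use their model and their definition, but our proofs do not use their theorem.

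**Orbits of finite groups** The closest results concern one prescribed orbit. Green (2020) proved that for every finite $G\le O(T)$ and unit vector $v$, some unit $w$ satisfies $\max_g|\langle gv,w\rangle|=O(1/\sqrt{\log T})$. Sah et al. (2023) replaced $w$ by an $s$-dimensional subspace and obtained $O(1/\sqrt{\log(T/s)})$ for $s\le T/(\log 3T)^C$. Both bounds are optimal when $v$ is prescribed. Green's is also the best published bound we know when both vectors may be chosen, which is the diameter problem for finite quotients of spheres (see also Gorodski et al., 2023). Our theorem improves that bound to $T^{-1/2+o(1)}$ and covers any number of subspaces of any dimension.

**Sources of the techniques** Vectors with geometrically growing supports come from Green's treatment of permutations. Sah et al. placed random delocalized subspaces, in the spirit of Kashin (1977), on such supports. Both papers reduce to primitive groups. The use of the generalized Fitting subgroup follows Collins (2008) and Green, and Gorodski et al. give a related analysis over the reals. We add three things: a multiscale family with pairwise control for every finite group, a treatment of all representations of alternating groups of polynomial degree, and the matching lower bound. The last uses the rank inequalities of Welch (1974) and Alon (2009).

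## 3. Separating Deformed Subspaces

We fix the model in Section 3.1, describe the construction in Section 3.2, and state its consequences in Section 3.3.

### 3.1. Data Model

Signals lie in $\mathbb R^T$, or in any $T$-dimensional function space with an inner product. The deformations form a finite group $G\le O(T)$. A linear subspace $S$ generates the cluster $\bigcup_{g\in G}gS$. Since $\langle gx,g'y\rangle=\langle g'^{-1}gx,y\rangle$, the cosine of the principal angle between two clusters is
$$\mu_G(S,S')=\max_{g\in G}\|P_{S'}\,g\,P_S\|.$$
Here $P_S$ is the orthogonal projection onto $S$, and the norm is the operator norm. Shrinking $S$ or $S'$ cannot increase $\mu_G$. For $1\le s\le T$ and $L\ge2$, the best possible separation is
$$\mu(G,s,L)=\min_{\substack{S_1,\dots,S_L\\ \dim S_i=s}}\ \max_{i\ne j}\ \mu_G(S_i,S_j).$$
Throughout, logarithms are natural unless a base is shown, and
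$$K=\frac Ts,\qquad \Psi=\min\Big\{K^{-1/(L-1)},\ \frac{\log L}{\log 2K}\Big\}\le1 .$$

**Orthogonality assumption** Arbitrary finite groups of linear maps admit no positive result. Conjugate the signed permutation matrices by $\operatorname{diag}(M,1,\dots,1)$. Every nonzero vector then has a deformation within angle $\arctan(\sqrt T/M)$ of the first axis, so all principal angles tend to zero as $M\to\infty$.

### 3.2. Ladders of Subspaces

Given $\rho<1$, a *ladder* of length $\ell\ge0$ and dimension $s$ is a sequence of $s$-dimensional subspaces $S_0,\dots,S_\ell$ such that
$$\mu_G(S_i,S_j)\le\rho^{|i-j|}\quad\text{for all }i,j.$$

**Theorem 1.** *For every $\delta\in(0,1/4)$ there are $B\ge3$ and $C$ with the following property. Put $\rho=B^{-(1/2-\delta)}$. For all $1\le s\le T$, every finite $G\le O(T)$ has a ladder of dimension $s$ and length at least $(1-2\delta)\log_BK-C$.*

The proof is in Appendix B. If $G$ permutes coordinates, we take $S_i$ to be a random subspace on about $sB^i$ coordinates. A general group permutes orthogonal blocks whose stabilizers act primitively. Appendix A shows that a primitive group either is essentially small or has a large tensor factor on which it permutes coordinates. Ladders on different factors can be joined end to end without changing $\rho$, and this preserves the exponent.

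### 3.3. Analysis

**Theorem 2.** *For every $\delta\in(0,1/2)$ there is $C_\delta$ such that, for all $1\le s\le T$, all $L\ge2$ and every finite $G\le O(T)$,*
$$\mu(G,s,L)\le C_\delta\,\Psi^{1/2-\delta}.$$

The proof is in Appendix C. The first term of $\Psi$ comes from giving each cluster its own rung of a ladder. The second comes from superposing many rungs according to an error-correcting code. The two terms cross near $L=\log K/\log\log K$.

**Discussion** Taking $s=1$ and $L=2$ gives, for every finite $G\le O(T)$,
$$\operatorname{diam}(\mathbb S^{T-1}/G)\ge\frac\pi2-O_\delta(T^{-1/2+\delta}).$$

Ladders also imply the real one-orbit bounds of Section 2, for every $s$, by Green's almost-orthogonality argument. Given a unit vector $v$, choose a unit $y_i\in GS_i$ maximizing $\langle v,y_i\rangle$. The Gram matrix of the $y_i$ has norm at most $(1+\rho)/(1-\rho)$, which therefore bounds $\sum_i\langle v,y_i\rangle^2$. Hence some rung satisfies $\mu_G(\mathbb Rv,S_i)=O(1/\sqrt{\log2K})$.

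Theorem 2 shows that the size of the group does not prevent large angles. It is an existence statement, and the subspaces depend on $G$. It makes no claim about the statistical consistency of a particular algorithm.

## 4. Limits of Separation under Permutations

Let $\mathcal P_T$ be the group of permutation matrices and $\mathcal P_T^{\pm}$ the group of signed permutation matrices. Sorting is a fast deformation oracle for both, so both meet the computational requirement of FSC.

### 4.1. A Matching Lower Bound

**Theorem 3.** *For every $\delta\in(0,1/2)$ there is $c_\delta>0$ such that, for all $1\le s\le T$ and $L\ge2$,*
$$\mu(\mathcal P_T^\pm,s,L)\ge c_\delta\,\Psi^{1/2+\delta}.$$

The proof is in Appendix D. Every $s$-dimensional subspace contains a vector with no large entry. After sorting, at least half of its energy lies on $O(\log2K)$ dyadic scales, and the clusters must share these scales.

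Since $-I\in\mathcal P_T^\pm$, the quotient of the sphere by this group has diameter $\arccos\mu(\mathcal P_T^\pm,1,2)$. The exponent $1/2$ in the diameter bound is therefore optimal.

### 4.2. The Number of Clusters at a Fixed Angle

**Theorem 4.** *For every $\theta\in(0,\pi/2)$ there are $a,A>0$ such that the following holds for all $1\le s\le T$. Every finite $G\le O(T)$ admits $\lfloor K^a\rfloor$ subspaces of dimension $s$ whose pairwise deformed principal angles are at least $\theta$. Neither $\mathcal P_T$ nor $\mathcal P_T^\pm$ admits more than $(2K)^A$.*

The proof is in Appendix E.

**Discussion** Under permutations, a guarantee that assumes any fixed positive angle can cover only polynomially many clusters. With more than $(2K)^A$ clusters, two of them contain unit signals at distance less than $2\sin(\theta/2)$. Adversarial noise of norm $\sin(\theta/2)$ can then make these signals identical, so no algorithm can label both correctly, even if it knows the subspaces.

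## 5. Conclusion and Future Work

We determined the worst-case separation of deformed subspaces under finite orthogonal groups, up to an arbitrarily small change in the exponent. At this precision, signed permutations are the worst group for every $T$, $s$ and $L$.

We do not know whether they are also the worst group up to a constant factor, or whether the classification of finite simple groups can be avoided. Time warpings that repeat or skip samples do not form a group, and our results do not cover them.

## A. The Structure of Primitive Groups

Call a finite group $H\le O(V)$ *primitive* if it permutes no orthogonal decomposition of $V$ into two or more nonzero subspaces. Call a subspace $X\subseteq\mathbb R^\Omega$ *$\kappa$-localizable* if, for every integer $1\le t\le\dim X$, it contains a $t$-dimensional subspace supported on at most $\kappa t$ coordinates.

**Lemma 5.** *For every $\delta>0$ there is an integer $\kappa\ge1$ such that, for every $D_0$, there is $b_0$ with the following property. If $H\le O(V)$ is primitive and $b=\dim V\ge b_0$, then one of the following holds.*

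*(i) There are a subgroup $Z\le H$ of index at most $\exp(b^\delta)$ and a map $J\in O(V)$ such that every element of $Z$ is $\alpha I+\beta J$ with $|\alpha|,|\beta|\le1$.*

*(ii) Isometrically $V=X\otimes M$, where $X\subseteq\mathbb R^\Omega$ is $\kappa$-localizable and $\dim X\ge D_0$. Each $h\in H$ equals $\sigma_h\otimes h'$, where $\sigma_h$ is a coordinate permutation preserving $X$, and the maps $h'$ form a primitive subgroup of $O(M)$.*

We use four known facts.

- **(F1)** In a finite group, let $F$ be the Fitting subgroup and $E$ the subgroup generated by the components, that is, the subnormal quasisimple subgroups. Distinct components commute, $[F,E]=1$, and $FE$ contains its centralizer (Aschbacher, 2000, §31).
- **(F2)** A nonabelian finite simple group $Q$ has $|\operatorname{Aut}Q|\le|Q|^2$ (see Gorodski et al., 2023, Lemma 17). If $Q$ is not alternating and has a nontrivial complex projective representation of degree at most $b$, then $\log|Q|=O(\log^2b)$. This follows from the classification and Landazuri & Seitz (1974): a group of Lie type of rank $r$ over $\mathbb F_q$ has order $q^{O(r^2)}$ and minimal degree $q^{\Omega(r)}$.
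- **(F3)** For $n\ge8$, we have $\operatorname{Aut}\mathrm{Alt}(n)=\mathrm{Sym}(n)$, and nontrivial irreducible complex representations of $\mathrm{Alt}(n)$ have degree at least $n-1$. The only other quasisimple group with quotient $\mathrm{Alt}(n)$ is its double cover, whose faithful irreducible representations have degree at least $2^{\lfloor(n-2)/2\rfloor}$ (Schur, 1911).
- **(F4)** Fix an integer $q$ and let $n$ be large. Up to tensoring with the sign, every irreducible complex representation of $\mathrm{Sym}(n)$ of degree at most $n^q$ is a Specht module of shape $(n-r,\nu)$, where $\nu$ is a partition of some $r\le q$ (Rasala, 1977).

*Proof.* If $N$ is normal in $H$, its real isotypic components in $V$ are orthogonal and are permuted by $H$. Hence
$$V\text{ is a multiple of one irreducible real representation of }N.\tag{1}$$

*Step 1: the abelian part.* Let $Z$ be a maximal abelian normal subgroup of $H$. By (1), either $Z\subseteq\{\pm I\}$, or $Z$ consists of maps $\cos\varphi\,I+\sin\varphi\,J$ for one orthogonal $J$ with $J^2=-I$. So $Z$ is cyclic, its elements have the form in (i), and its real span $\mathbb F$ is a field isomorphic to $\mathbb R$ or $\mathbb C$.

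The group $H$ acts on $\mathbb F$ by $\mathbb R$-algebra automorphisms, so the centralizer $H_0$ of $Z$ in $H$ has index at most 2. By maximality, every abelian normal subgroup of $H$ inside $H_0$ lies in $Z$. Take $F$ and $E$ as in (F1) for $H_0$. Both are normal in $H$, so $F$ and $FE$ have center $Z$. By (F1), $H_0/Z$ acts faithfully on $FE$ by conjugation.

*Step 2: the Fitting subgroup.* Suppose $F$ has nilpotency class $c\ge3$. Then the term $\gamma_{c-1}(F)$ of its lower central series is abelian, characteristic and noncentral, contradicting Step 1. Hence $[F,F]\le Z$.

For $x\in F\setminus Z$, choose $y\in F$ with $yxy^{-1}=zx$ and $I\ne z\in Z$. Then $\operatorname{tr}(wx)=\operatorname{tr}(wzx)$ for all $w\in\mathbb F$. Taking $w=(I-z)^{-1}$ gives $\operatorname{tr}x=0$. Representatives of distinct cosets of $Z$ in $F$ are therefore orthogonal in the trace inner product, so $f=[F:Z]\le b^2$.

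An automorphism of $F$ fixing $Z$ pointwise is determined by the images of at most $\log_2f$ elements. The image $y$ of $x$ satisfies $y^f=x^f$, because $x^f\in Z$. Since $Z$ is cyclic and central, this equation has at most $f$ solutions in each of the $f$ cosets. So there are at most $f^{2\log_2f}=\exp(O(\log^2b))$ such automorphisms.

*Step 3: the components.* Let $Q_1,\dots,Q_p$ be the components of $H_0$, with simple quotients $\bar Q_i$. By (1), the irreducible constituents of $V\otimes\mathbb C$ under $E$ are one representation $U$ and its complex conjugate. Write $U=U_1\otimes\dots\otimes U_p$, with $U_i$ irreducible for $Q_i$. Each $U_i$ is faithful, because $V$ is. So $2\le\dim U_i\le b$ and $p\le\log_2b$.

Since $E$ is perfect, $\operatorname{Aut}E$ embeds in $\operatorname{Aut}(\prod_i\bar Q_i)$, which has order at most $p!\prod_i|\bar Q_i|^2$. Combining the three steps,
$$\log[H:Z]\le O(\log^2b)+2\sum_i\log|\bar Q_i| .$$
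If no $\bar Q_i$ is $\mathrm{Alt}(n)$ with $n>b^{\delta/2}$, then (F2) bounds this by $O(b^{\delta/2}\log^3b)$. Thus (i) holds for large $b$.

*Step 4: a large alternating component.* Otherwise, say $\bar Q_1=\mathrm{Alt}(n)$ with $n>b^{\delta/2}$. Put $q=\lceil2/\delta\rceil+1$, so that $b<n^{q-1}$. Increasing $b_0$ makes $n$ as large as we need.

By (F3), $Q_1=\mathrm{Alt}(n)$. By Frobenius reciprocity, $U_1$ occurs in an irreducible representation of $\mathrm{Sym}(n)$ of degree at most $2b\le n^q$. By (F4), we may take this to be the complexification of a real Specht module $Y$ of shape $(n-r,\nu)$, with $1\le r\le q$. For large $n$ this shape is not self-conjugate, so $Y$ is absolutely irreducible under $\mathrm{Alt}(n)$. Thus $V$ is a multiple of $Y$ under $Q_1$.

The $H$-conjugates of $Q_1$ are components with trivial center, so they generate a normal subgroup $N\cong\mathrm{Alt}(n)^k$. Identify the factors by conjugation. Each then acts on $V$ as a multiple of $Y$, so $N$ acts as a multiple of the absolutely irreducible representation $X=Y^{\otimes k}$. Hence $V=X\otimes M$ isometrically, with $N$ acting on the first factor. From $(n-1)^k\le\dim X\le b$ we get $k\le q$ and $\dim X\ge D_0$ for large $n$.

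The module $Y$ lies in the permutation module on tabloids of its shape (James, 1978). So $X\subseteq\mathbb R^\Omega$, where $\Omega$ is the set of $k$-tuples of tabloids and $|\Omega|\le n^{rk}$. The group $\operatorname{Aut}N=\mathrm{Sym}(n)\wr\mathrm{Sym}(k)$ permutes $\Omega$ and preserves $X$, extending the action of $N$.

Let $\sigma_h\in\operatorname{Aut}N$ be conjugation by $h$. The map $(\sigma_h\otimes I)^{-1}h$ commutes with $N$, so by Schur's lemma it equals $I\otimes h'$ with $h'\in O(M)$. The map $h\mapsto h'$ is a homomorphism. Its image is primitive: if it permuted a decomposition $\bigoplus M_j$, then $H$ would permute $\bigoplus X\otimes M_j$.

*Step 5: localization.* Let $2r\le m\le n$. For each $r$-subset of $\{r+1,\dots,m\}$, fill the rows below the first with that subset in increasing order. Put the remaining numbers in the first row, also in increasing order. These tableaux are standard, so their polytabloids are linearly independent (James, 1978, §8). Their number is $\binom{m-r}r\ge(m/2r)^r$.

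Their columns of height at least two contain only numbers up to $m$. Hence all these polytabloids are supported on the at most $m^r$ tabloids whose lower rows lie in $\{1,\dots,m\}$. Taking tensor powers, $X$ has a subspace of dimension at least $(m/2r)^{rk}$ supported on at most $m^{rk}$ coordinates.

Given $1\le t\le\dim X$, put $m=\lceil2rt^{1/(rk)}\rceil$. If $m\le n$, use the subspace just built. Otherwise use $X$ itself. In both cases the dimension is at least $t$ and the support has size at most $m^{rk}\le(3r)^{rk}t$. So (ii) holds with $\kappa=(3q)^{q^2}$. ∎

## B. Proof of Theorem 1

Fix $\delta$ and take $\kappa$ from Lemma 5. Choose an integer $B\ge3$ with $B^\delta\ge1000\kappa\log B$. Then
$$B^{\delta d}\ge1000\,\kappa\,d\log B\qquad\text{for all integers }d\ge1.\tag{2}$$
Put $\rho=B^{-(1/2-\delta)}$ and $D_0=B^{1/\delta}$, and take $b_0$ from Lemma 5. Since subspaces may be shrunk, it suffices to build rungs of dimension at least $s$.

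**Lemma 6.** *Let $W$ be a uniformly random $s$-dimensional subspace of $\mathbb R^N$, and let $A$ be a linear map on $\mathbb R^N$ with norm at most 1 and rank at most $a$. For $x\ge0$, with probability at least $1-e^{-x}$,*
$$\|AP_W\|\le5\sqrt{(s+a+x)/N}.$$

*Proof.* Let $U:\mathbb R^s\to\mathbb R^N$ be a uniformly random isometric embedding with range $W$. For fixed unit vectors $y,z$, the spherical cap bound gives $\Pr(|\langle AUy,z\rangle|>t)\le2e^{-Nt^2/2}$. Take $1/4$-nets of the unit spheres of $\mathbb R^s$ and of the range of $A$, of sizes at most $9^s$ and $9^a$. The norm $\|AU\|$ is at most twice the maximum over the nets. With $t^2=6(s+a+x)/N$, a union bound gives $\Pr(\|AU\|>2t)\le e^{-x}$. ∎

For a set $A$ of coordinates, $P_A$ denotes the coordinate projection.

**Lemma 7.** *Let $X\subseteq\mathbb R^\Omega$ be $\kappa$-localizable, $1\le s\le\dim X$, and $p=\lfloor\log_B(\dim X/s)\rfloor$. There are $s$-dimensional subspaces $W_0,\dots,W_p\subseteq X$ such that $W_t$ is supported on at most $a_t=\kappa sB^t$ coordinates, and*
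$$\|P_AP_{W_u}\|\le\rho^{u-t}\quad\text{whenever }t<u\text{ and }|A|\le a_t.$$
*In particular, they form a ladder for any group of coordinate permutations.*

*Proof.* Choose a subspace of $X$ of dimension $sB^u$ supported on at most $a_u$ coordinates, and let $W_u$ be random inside it. Put $d=u-t$. The support has at most $(eB^d)^{a_t}$ subsets of size at most $a_t$. Apply Lemma 6 to each of them, with $x=a_t\log(eB^d)+d$.

For fixed $u$, the total failure probability is at most $\sum_{d\ge1}e^{-d}<1$. Since $s+a_t+x\le5a_td\log B$, some choice of $W_u$ satisfies, for all relevant $t$ and $A$,
$$\|P_AP_{W_u}\|\le\sqrt{125\,\kappa\,d\log B}\;B^{-d/2}\le\rho^d,$$
where the last step is (2). A permuted copy of $W_t$ is still supported on at most $a_t$ coordinates, which gives the final claim. ∎

**Lemma 8.** *Put $C_0=\max\{2,\log_Bb_0\}$. If $H\le O(V)$ is primitive and $1\le s\le b=\dim V$, then $H$ has a ladder of dimension $s$ and length at least $(1-\delta)\log_B(b/s)-C_0$.*

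*Proof.* We use induction on $b$. For $b<b_0$, a single subspace suffices. Otherwise apply Lemma 5.

*Case (i).* Put $\ell=\lfloor\log_B(b/s)\rfloor$. We may assume $\ell\ge1$. Choose $S_0,\dots,S_\ell$ independently at random. For each $t<u$ and one representative $h$ of each coset $Zh$, condition on $S_t$ and apply Lemma 6 to $S_u$ with the maps $P_{S_t}h$ and $P_{S_t}Jh$. There are at most $\ell(\ell+1)\exp(b^\delta)$ events, so $x=b^\delta+2\ell$ suffices for a union bound. Using $b\ge sB^\ell$ and (2), we obtain subspaces with
$$\mu_H(S_t,S_u)\le10\sqrt{\frac{2s+b^\delta+2\ell}b}\le\sqrt{500\,\ell}\;B^{-\ell(1-\delta)/2}\le\rho^\ell\qquad(t\ne u).$$
They form a ladder of length $\ell$.

*Case (ii).* Let $D=\dim X$ and $m=\dim M$. Suppose first that $s\ge m$. Apply Lemma 7 with dimension $\lceil s/m\rceil\le\min\{D,2s/m\}$. The spaces $W_t\otimes M$ give a ladder of length at least $\log_B(b/s)-2$.

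Suppose now that $s<m$. Lemma 7 gives lines $W_0,\dots,W_p$ with $p\ge\log_BD-1\ge(1-\delta)\log_BD$. Induction gives a ladder $M_0,\dots,M_q$ of dimension $s$ in $M$, with $q\ge(1-\delta)\log_B(m/s)-C_0$. Operator norms multiply under tensor products, so
$$W_0\otimes M_0,\ \dots,\ W_p\otimes M_0,\ W_p\otimes M_1,\ \dots,\ W_p\otimes M_q$$
is a ladder. Its length $p+q$ is as required. ∎

**General groups** Take an orthogonal decomposition $\mathbb R^T=\bigoplus_jV_j$ permuted by $G$, with as many nonzero blocks as possible. The stabilizer of each block acts primitively on it. Otherwise, a finer decomposition of that block could be transported along its orbit.

We will choose a ladder in one block of each orbit, transport it to the other blocks by fixed elements of $G$, and truncate all these ladders to their shortest length. Write $M^j_u$ for rung $u$ in block $j$. Conjugating back to the representative block shows that
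$$\|P_{M^{j'}_{u'}}\,g\,P_{M^j_u}\|\le\rho^{|u-u'|}\quad\text{whenever }gV_j=V_{j'}.\tag{3}$$

Sort the blocks into classes. One class contains the blocks of dimension at least $K$. The other blocks are grouped by the dyadic interval containing their dimension. Each class is $G$-invariant, and there are at most $2+\log_2K$ classes. So some class has total dimension $sK'$ with
$$K/(2+\log_2K)\le K'\le K.$$
If $K'<2$, then $K$ is bounded and a single subspace suffices. Otherwise we build, inside this class, a ladder of length at least
$$(1-\delta)\log_B(K'/4)-C_0-1.\tag{4}$$
This is at least $(1-2\delta)\log_BK-O_\delta(1)$, which proves the theorem.

*The class of large blocks.* In a block of dimension $b_j\ge K$, apply Lemma 8 with dimension $\lceil b_j/K'\rceil\le2b_j/K'$. The sums $S_u=\bigoplus_jM^j_u$ have dimension at least $s$. The operator $P_{S_{u'}}gP_{S_u}$ has at most one nonzero block in each block row and column. By (3), its norm is at most $\rho^{|u-u'|}$. The length is at least (4).

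*A dyadic class.* Suppose the class has $m$ blocks with dimensions in $[b,2b)$. Then $mb\ge sK'/2\ge s$. Put $s_0=\min\{s,b\}$ and $s_1=\lceil s/s_0\rceil$, so that $s_1\le m$ and $s\le s_0s_1\le2s$.

Lemma 8 gives ladders of dimension $s_0$ in the blocks, of common length $q\ge(1-\delta)\log_B(b/s_0)-C_0$. Lemma 7 gives subspaces $W_0,\dots,W_p\subseteq\mathbb R^m$ of dimension $s_1$, with $p\ge\log_B(m/s_1)-1$. Let $\Phi_u:\mathbb R^m\otimes\mathbb R^{s_0}\to\mathbb R^T$ be an isometric embedding that maps $e_j\otimes\mathbb R^{s_0}$ onto $M^j_u$. Define
$$S(t,u)=\Phi_u(W_t\otimes\mathbb R^{s_0}).$$
The map $\Phi_{u'}^\top g\Phi_u$ sends the $m$ blocks into one another according to a permutation, and by (3) its norm is at most $\rho^{|u-u'|}$. It sends $W_t\otimes\mathbb R^{s_0}$ into at most $a_t$ blocks. Lemma 7 therefore gives
$$\mu_G\big(S(t,u),S(t',u')\big)\le\rho^{(t'-t)+|u-u'|}\qquad(t\le t').$$
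Hence $S(0,0),\dots,S(p,0),S(p,1),\dots,S(p,q)$ is a ladder. Since $mb/(s_0s_1)\ge K'/4$, its length is at least (4). ∎

## C. Proof of Theorem 2

We prove one bound for each term of $\Psi$.

**Few clusters** Apply Theorem 1 with $\delta/2$. Put $h=\lfloor\ell/(L-1)\rfloor$ and select $S_0,S_h,\dots,S_{(L-1)h}$, allowing repetitions if $h=0$. Since $(1-\delta)^2/2\ge1/2-\delta$,
$$\mu(G,s,L)\le\rho^h\le C_\delta K^{-(1/2-\delta)/(L-1)}.$$

**Many clusters** Let $Q\ge6$ be an integer, and put $k=Q\lceil\log_2L\rceil$ and $D=Qk$. Apply Theorem 1 with parameter $1/8$, and keep rungs spaced $\lceil\log Q/\log(1/\rho)\rceil$ apart. There is an absolute constant $C_1$ such that, whenever
$$\log K\ge C_1Q^2\log Q\,\log L,\tag{5}$$
this gives subspaces $S_1,\dots,S_D$ with $\mu_G(S_i,S_j)\le Q^{-|i-j|}$. In particular,
$$\sum_{j\ne i}\mu_G(S_i,S_j)\le3/Q\le1/2.\tag{6}$$

Split $\{1,\dots,D\}$ into $k$ groups of size $Q$. Form $L$ independent random sets, each taking one uniform element from every group. Two of them share at least $R=6k/Q$ elements with probability at most
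$$\binom kRQ^{-R}\le(e/6)^R\le L^{-6}.$$
So there are $L$ sets of size $k$ whose pairwise intersections are smaller than $6k/Q$.

Let $U_i:\mathbb R^s\to S_i$ be isometries. For each of these sets $A$, put $U_A=k^{-1/2}\sum_{i\in A}U_i$. By (6), $\|U_Ax\|^2\ge\|x\|^2/2$ for all $x$. For distinct sets $A,A'$ and every $g\in G$, (6) also gives
$$\|U_{A'}^\top gU_A\|\le\frac{|A\cap A'|}k+\frac3Q\le\frac9Q.$$
The ranges of the $U_A$ thus have dimension $s$, and they show that $\mu(G,s,L)\le18/Q$.

Let $y=\log(2K)/\log L$. If $y$ is large in terms of $\delta$, then $Q=\lfloor y^{1/2-\delta}\rfloor$ is at least 6 and satisfies (5). Hence $\mu(G,s,L)\le C_\delta y^{-(1/2-\delta)}$. For bounded $y$, the same inequality follows from $\mu\le1$. ∎

## D. Proof of Theorem 3

We first record a standard observation:
$$\text{every }s\text{-dimensional }S\subseteq\mathbb R^T\text{ contains a unit vector }x\text{ with }\|x\|_\infty\le s^{-1/2}.\tag{7}$$
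Indeed, a vertex of the polytope $S\cap[-1,1]^T$ has at least $s$ coordinates equal to $\pm1$, and we may normalize it.

**Reduction to scales** Let $S_1,\dots,S_L$ be given, and let $\mu$ be their largest pairwise cosine under $\mathcal P_T^\pm$. Choose $x_i\in S_i$ as in (7), and let $f_i$ be the nonincreasing rearrangement of $|x_i|$. Each $f_i$ is a deformation of $x_i$, so $\langle f_i,f_j\rangle\le\mu$ for $i\ne j$.

Put $n_0=\lfloor s/2\rfloor+1$ and $n_a=2^an_0$. Let $m\ge1$ be the number of indices $a\ge0$ with $n_a\le T$. Then $\log_2K<m\le2+\log_2K$. Define $v_i\in\mathbb R^m$ by
$$v_i(a)=\sqrt{n_a}\,f_i(n_a),\qquad0\le a<m.$$
The first $n_0-1$ entries of $f_i$ have squared norm at most $1/2$. The entries with indices in $[n_a,2n_a)$ have squared norm at most $v_i(a)^2$. Hence $\|v_i\|^2\ge1/2$. With $n_{-1}=0$, monotonicity also gives
$$\langle f_i,f_j\rangle\ge\sum_a(n_a-n_{a-1})f_i(n_a)f_j(n_a)\ge\tfrac12\langle v_i,v_j\rangle$$
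and, for $a\le a'$,
$$\langle f_i,f_j\rangle\ge n_af_i(n_a)f_j(n_{a'})=2^{-(a'-a)/2}v_i(a)v_j(a').$$
The nonnegative unit vectors $u_i=v_i/\|v_i\|$ therefore satisfy, for $i\ne j$ and all $a,a'$,
$$\langle u_i,u_j\rangle\le4\mu,\qquad 2^{-|a-a'|/2}\,u_i(a)\,u_j(a')\le2\mu.\tag{8}$$

**The case $L\ge2m$** The Gram matrix of the $u_i$ has trace $L$ and rank at most $m$. Let $\varepsilon\le4\mu$ be its largest off-diagonal entry. Its squared Frobenius norm is at least $L^2/m$ and at most $L+L^2\varepsilon^2$. This is Welch's argument, and it gives $\varepsilon^2\ge1/m-1/L\ge1/L$.

If $\varepsilon\ge1/4$, we are done because $\Psi\le1$. Otherwise we use the theorem of Alon (2009): a real $L\times L$ matrix with unit diagonal and off-diagonal entries at most $\varepsilon$ in absolute value, where $L^{-1/2}\le\varepsilon<1/4$, has rank at least $c\log L/(\varepsilon^2\log(1/\varepsilon))$. It yields
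$$\varepsilon^2\log(1/\varepsilon)\ge\frac{c\log L}m\ge c'\Psi,$$
and hence $\varepsilon\ge c_\delta\Psi^{1/2+\delta}$.

**The case $L<2m$** Put $\gamma=\delta/2$, $h=\lceil\gamma(L-1)\rceil$ and $\tau=h/(2m)$. Call $u_i$ *diffuse* if $u_i(a)^2<\tau$ for every $a$.

Suppose at least $h$ of the vectors are diffuse. Take $h$ of them and form the probability vectors $p_i(a)=u_i(a)^2$. Then
$$\Big\|\sum_ip_i\Big\|^2\ge\frac{h^2}m,\qquad\sum_i\|p_i\|^2<h\tau=\frac{h^2}{2m}.$$
So some pair $i\ne j$ has $\langle u_i,u_j\rangle^2\ge\langle p_i,p_j\rangle\ge1/(2m)$. By (8), $\mu\ge1/(4\sqrt{2m})$. Since $\Psi=O(\log(2m)/m)$ in this case, $\mu\ge c_\delta\Psi^{1/2+\delta}$.

Otherwise at least $L-h+1$ of the vectors have a coordinate $a_i$ with $u_i(a_i)^2\ge\tau$. Note that $L-h>(1-\gamma)(L-1)>0$. Put $w=m/(L-1)$. Two of the positions $a_i$ differ by at most $m/(L-h)\le(1+2\gamma)w$. Since $\tau\ge\gamma/(2w)$, (8) gives
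$$\mu\ge\frac{\gamma}{4w}\,2^{-(1/2+\gamma)w}\ge c_\delta\,2^{-(1/2+\delta)w}.$$
Finally, $2^{-w}\ge K^{-1/(L-1)}/4\ge\Psi/4$. ∎

## E. Proof of Theorem 4

**Existence** Let $L=\lfloor K^a\rfloor$. There is nothing to prove if $L=1$. Otherwise $\Psi\le a$, and Theorem 2 gives $\mu(G,s,L)\le C_{1/4}\,a^{1/4}$. This is at most $\cos\theta$ when $a$ is small enough.

**Upper bound** It suffices to treat $\mathcal P_T$, since enlarging the group cannot increase any angle. Put $\eta=\sin(\theta/2)/4$. From each subspace choose a unit vector as in (7).

Consider the levels $\pm s^{-1/2}(1-\eta)^j$ for $0\le j\le j_0$, where $j_0$ is the first index at which the absolute value is at most $\eta/\sqrt T$. The number of levels is $N=O_\theta(\log2K)$. Round each entry of a chosen vector $x$ toward zero, to the nearest level or to 0, and call the result $\tilde x$. Entry $t$ changes by at most $\max\{\eta|x_t|,\eta/\sqrt T\}$, so $\|x-\tilde x\|\le2\eta$.

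For each level $\lambda$, let $w_\lambda(x)$ be $\lambda^2$ times the number of entries of $\tilde x$ equal to $\lambda$. Define the *signature* of $x$ to be the list of integers $\lfloor Nw_\lambda(x)/\eta^2\rfloor$. These $N$ nonnegative integers sum to at most $N/\eta^2$. So there are at most $2^{N+N/\eta^2}\le(2K)^A$ signatures, where $A$ depends only on $\theta$.

If there are more subspaces than this, two chosen vectors $x,y$ share a signature. Then $|w_\lambda(x)-w_\lambda(y)|\le\eta^2/N$ at every level. Choose a permutation $\pi$ that matches as many entries of $\tilde x$ and $\tilde y$ as possible at each level. The unmatched entries of either vector have squared norm at most $\eta^2$. Hence $\|\pi\tilde x-\tilde y\|\le2\eta$, and
$$\|\pi x-y\|\le6\eta<2\sin(\theta/2).$$
The two clusters therefore have principal angle less than $\theta$. ∎
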